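# A Short Proof of the Semidefinite Reformulation of Static Sensor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Wu, Ren, Yang, Shi, and Shi showed that, when the process noise covariance is positive definite, selecting a fixed set of sensors for a remote Kalman filter is a semidefinite program with Boolean variables. The cost is the trace of the steady-state error covariance for reliable channels, and the trace of a Riccati upper bound on the mean covariance for independent Bernoulli channels. This paper gives a short, self-contained proof of that result and of the stability criterion behind it, using one completion of squares and one comparison lemma. The stability criterion is treated for every positive semidefinite process noise covariance. Its published form holds when the noise controls all modes but can fail otherwise, and we prove a corrected form.**

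***Index Terms*—Sensor selection, Kalman filtering, packet loss, linear matrix inequality (LMI), modified algebraic Riccati equation (MARE).**

## I. Introduction

The long-run accuracy of a Kalman filter is governed by a Riccati recursion. By the 1980s this recursion was well understood, even for modes that the process noise does not excite [1], [2]. Networks added two difficulties: measurements may be lost, and only some of the sensors may be allowed to transmit.

For one lossy channel, Sinopoli *et al.* [3] bounded the mean error covariance by a modified Riccati recursion. They wrote its right-hand side as a minimum over gains, proved convergence by monotone iteration, and derived an LMI. Several lossy channels were treated in [4], [5]. Zheng and Qiu [6], [7] characterized the existence of a mean-square stabilizing solution of the MARE, using cone-invariant operators and their distinguished eigenvalues. For the ordinary Riccati equation, under controllability and observability, Wu and Lin [8] gave a proof through positive systems theory.

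On the design side, Li *et al.* [9] made sensor precisions the variables of a convex program, and Sagnol and Harman [10] studied optimal designs for the steady-state filter. Dutta *et al.* [11] solved finite-horizon selection by optimizing over filters whose coefficients vanish on the unused sensors.

This paper concerns the main result of Yang *et al.* [12], an exact reformulation of steady-state sensor selection for both reliable and packet-dropping channels. Their proof has two heavy parts. An unused sensor is given noise variance $\sigma^2$, and the limit $\sigma\to\infty$ is carried through gains, inverses, and LMIs, once for each channel model. The solvability of the MARE is then imported from [6]. We remove both parts. The contributions are the following.

1) The two LMIs [12, Lemmas 3 and 4] are obtained together, with no limit. A zero diagonal block already forces the gain of an unused sensor to vanish, and one Schur complement does the rest.
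2) The stability theory [12, Theorems 4 and 5] is derived from an elementary comparison lemma. It needs no spectral theory of positive operators, no theorem on mean-square stability, and no earlier result on Riccati equations.
3) The sufficiency half of [12, Theorem 4] is false as printed for some singular noise covariances. We determine exactly when the asserted positive definite solution exists, and prove what holds in the remaining cases. The reformulations are unaffected.

Several ingredients are borrowed. The minimum over gains, the squeeze between monotone sequences, and the LMI change of variables come from [3], [12]. Our proof of Theorem 2 is a condensed form of the one in [12]. The zero-block observation is a case of Albert's criterion [13], and gains with vanishing columns are used in [11]. Comparing fixed points through an extremal scalar multiple is Krasnosel'skii's device [14], and the averaged iteration is also classical. The loss-free counterpart of Theorem 3 goes back to [1], [2]. The step that shortens the stability proof is to examine the *kernel* of the extremal difference, on which all terms caused by packet loss vanish.

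Section II fixes the model. Sections III and IV state the results for the two kinds of channel. Section V gives the counterexamples, and Section VI concludes. The proofs are in the Appendix.

*Notations:* Symmetric matrices are ordered in the semidefinite sense. A prime denotes transposition, a star conjugate transposition, $\rho$ the spectral radius, and $f^k$ the $k$th iterate of $f$. Eigenvectors may be complex. The statement $\limsup_k X_k\le X$ means that, for each $\varepsilon>0$, eventually $X_k\le X+\varepsilon I$. We often use two elementary facts. A bounded monotone sequence of symmetric matrices converges. If $X\ge0$, $W$ is symmetric, and $\ker X\subseteq\ker W$, then $W\le sX$ for some $s>0$.

## II. Problem Setup

### A. System Model

A process in $\mathbb R^n$ is observed by $N$ sensors:

$$x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i\in\mathbb R^{p_i}.\tag{1}$$

The vectors $x_0$, $w_k$, $v_k^i$ are independent, centered, and Gaussian, with covariances $\Pi\ge0$, $Q\ge0$, $R_i>0$. Let $H_i$ be a $p_i\times n$ matrix with $H_i'H_i=C_i'R_i^{-1}C_i$, and let $H$ be the vertical stack of the $H_i$.

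We call $z\in\mathbb C$ an *uncontrollable eigenvalue* if $A'v=zv$ and $Qv=0$ for some $v\neq0$. There is none exactly when $(A,\sqrt Q)$ is controllable, as happens when $Q>0$.

### B. Selection and Channel Model

A selection is a vector $\boldsymbol\theta=(\gamma^1,\dots,\gamma^N)\in\{0,1\}^N$. Put $\mathcal S=\{i:\gamma^i=1\}$ and $\Gamma=\operatorname{diag}\{\gamma^iI_{p_i}\}$, and let $H_s$ stack the $H_i$ with $i\in\mathcal S$.

The variable $\tau_k^i\in\{0,1\}$ records whether channel $i$ delivers its packet at time $k$. These variables are independent of one another and of the system, and $\boldsymbol E\tau_k^i=\lambda_i\in(0,1]$. Independence across channels is implicit in the MARE of [12]. Write

$$\Lambda=\operatorname{diag}\{\lambda_iI_{p_i}\},\qquad \mu_i=(1-\lambda_i)/\lambda_i.$$

Reliable channels have $\lambda_i=1$.

### C. Estimation Process

Define

$$h(X)=AXA'+Q,\qquad u(X;G)=X-XG'(GXG'+I)^{-1}GX.\tag{2}$$

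For $X>0$, the matrix inversion lemma gives $u(X;G)=(X^{-1}+G'G)^{-1}$. Let $G_k$ stack the $H_i$ with $\gamma^i\tau_k^i=1$. The *a priori* and *a posteriori* error covariances of the Kalman filter obey

$$P_k=h(P_{k-1|k-1}),\qquad P_{k|k}=u(P_k;G_k),\qquad P_{0|0}=\Pi.\tag{3}$$

### D. Problem Description

Sensor $i$ costs $c_i$, and the budget is $\mathcal E$. A limit of $d$ channels is the case $c_i=1$, $\mathcal E=d$.

*Problem 1:*

$$\min_{\boldsymbol\theta}\ J(\boldsymbol\theta)\quad\text{s.t.}\quad\sum_i\gamma^ic_i\le\mathcal E,\quad\gamma^i\in\{0,1\}.$$

For reliable channels, $J=\operatorname{Tr}(\lim P_{k|k})$. For packet-dropping channels, $J=\operatorname{Tr}(\lim V_k)$, where $V_k$ is the bound of Theorem 2 below. If the limit does not exist, $J=+\infty$.

## III. Sensor Selection Over Reliable Channels

Let $Q>0$, as the LMIs of [12] require, since they contain $Q^{-1}$. With reliable channels $P_{k|k}=\hat g^k(\Pi)$, where

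$$\hat g(X)=u(h(X);H_s)=\big(h(X)^{-1}+H'\Gamma H\big)^{-1}>0.\tag{4}$$

For symmetric $Y$ and $Z=[Z_1,\dots,Z_N]$ with $Z_i\in\mathbb R^{n\times p_i}$, set

$$\Psi(Y,Z,\Gamma)=\begin{bmatrix}Y&\hat U\\ \hat U'&\operatorname{diag}\{Y,Q^{-1},\Gamma\}\end{bmatrix},\qquad \hat U=\big[(Y-ZH)A,\ \ Y-ZH,\ \ Z\big].\tag{5}$$

*Problem 2:*

$$\min_{\boldsymbol\theta,X,Y,Z}\operatorname{Tr}(X)\quad\text{s.t.}\quad\begin{bmatrix}X&I\\I&Y\end{bmatrix}\ge0,\quad\Psi(Y,Z,\Gamma)\ge0,\quad\sum_i\gamma^ic_i\le\mathcal E,\quad\gamma^i\in\{0,1\}.$$

**Theorem 1:** Let $Q>0$ and let the channels be reliable. For each selection, the following hold.

1) A matrix $X>0$ satisfies $X\ge\hat g(X)$ if and only if $\Psi(X^{-1},Z,\Gamma)\ge0$ for some $Z$.
2) The two LMIs of Problem 2 are feasible if and only if $P_{k|k}$ converges. The minimum of $\operatorname{Tr}(X)$ subject to them is then $J(\boldsymbol\theta)$.

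Thus Problems 1 and 2 have the same value and, when it is finite, the same optimal selections.

*Proof:* See Appendix C. ■

Since $\Psi$ is affine in $(Y,Z,\Gamma)$, allowing $0\le\gamma^i\le1$ gives a semidefinite program whose value is a lower bound for Problem 1.

*Remark 1:* The explicit selection in [12, Theorem 1] needs only monotonicity and allows any $Q\ge0$. The matrix $u(X;G)=X^{1/2}(I+X^{1/2}G'GX^{1/2})^{-1}X^{1/2}$ decreases with $G'G$, and it increases with $X$ by Lemma 1. Hence, if $H_1'H_1\ge\dots\ge H_N'H_N$ and $d$ channels are available, induction shows that the first $d$ sensors minimize every $P_{k|k}$.

## IV. Sensor Selection Over Packet-Dropping Channels

### A. Stability Analysis

In this subsection the selection is fixed and $Q\ge0$ is arbitrary. For $X\ge0$, define

$$M(X)=H_sXH_s'+\operatorname{diag}_{i\in\mathcal S}\{\lambda_i^{-1}I+\mu_iH_iXH_i'\}>0,\tag{6}$$

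$$g(X)=AXA'+Q-AXH_s'M(X)^{-1}H_sXA'.\tag{7}$$

This is the map $\tilde g_{\boldsymbol\lambda}(X;\Gamma)$ of [12], with its Hadamard product written out in blocks. A *solution* will mean a matrix $X\ge0$ satisfying the MARE $X=g(X)$.

**Theorem 2:** Let $V_1=P_1=h(\Pi)$ and $V_{k+1}=g(V_k)$. Then $\boldsymbol EP_k\le V_k$ for every $k\ge1$.

*Proof:* See Appendix A. ■

A *gain* is a block row $K=[K_i]_{i\in\mathcal S}$ with $K_i\in\mathbb R^{n\times p_i}$. It defines a linear, order-preserving map on symmetric matrices,

$$\mathcal L_K(X)=(A-KH_s)X(A-KH_s)'+\sum_{i\in\mathcal S}\mu_iK_iH_iXH_i'K_i'.\tag{8}$$

Call $K$ *stabilizing* if $P>\mathcal L_K(P)$ for some $P>0$. After the substitution $K_i=\lambda_iL_i$, the two conditions of [12, Theorem 4] read as follows.

- **(C1)** A stabilizing gain exists.
- **(C2)** No uncontrollable eigenvalue has modulus one.

**Theorem 3:**

1) If there is exactly one positive definite solution, then (C1) and (C2) hold.
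2) If (C1) and (C2) hold, there is a solution $\overline V$ such that $g^k(V)\to\overline V$ for every $V>0$. No other solution is positive definite, and $\limsup_k\boldsymbol EP_k\le\overline V$ for every $\Pi\ge0$.
3) Under (C1) and (C2), $\overline V>0$ if and only if no uncontrollable eigenvalue has modulus less than one.
4) Under (C1) and (C2), $V_k\to\overline V$ whenever $\Pi>0$. If, moreover, no uncontrollable eigenvalue has modulus greater than one, then $g^k(V)\to\overline V$ for every $V\ge0$.

*Proof:* See Appendix B. ■

Section V shows that the qualifications in 3) and 4) cannot be dropped. They disappear under controllability, and the first statement below is the resulting form of [12, Theorem 4]. The second is the criterion for stabilizing solutions, which is due to Zheng and Qiu [6], [7] and is not needed for the other results. Write $K(X)=AXH_s'M(X)^{-1}$.

**Corollary 1:**

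1) If $(A,\sqrt Q)$ is controllable, then (C1), the convergence of $V_k$, and the existence of exactly one positive definite solution are equivalent.
2) For any $Q\ge0$, a solution $X$ with $K(X)$ stabilizing exists if and only if (C1) and (C2) hold.

*Proof:* See Appendix D. ■

### B. Optimization Problem

For $Q>0$, the matrix in [12, Lemma 4] is

$$\Theta(Y,Z,\Gamma)=\begin{bmatrix}Y&U\\U'&\operatorname{diag}\{Y,Q^{-1},\Gamma,Y,\dots,Y\}\end{bmatrix},\tag{9}$$

where

$$U=\big[YA-ZH,\ \ Y,\ \ Z\Lambda^{-1/2},\ \ \sqrt{\mu_1}Z_1H_1,\ \dots,\ \sqrt{\mu_N}Z_NH_N\big].$$

*Problem 3:* Solve Problem 2 with $\Theta$ in place of $\Psi$.

**Theorem 4:** Let $Q>0$. For each selection, the following hold.

1) A matrix $X>0$ satisfies $X\ge g(X)$ if and only if $\Theta(X^{-1},Z,\Gamma)\ge0$ for some $Z$.
2) The two LMIs of Problem 3 are feasible if and only if $V_k$ converges. The minimum of $\operatorname{Tr}(X)$ subject to them is then $\operatorname{Tr}(\overline V)=J(\boldsymbol\theta)$.

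Thus Problems 1 and 3 have the same value and, when it is finite, the same optimal selections.

*Proof:* See Appendix C. ■

The matrix $\Theta$ is also affine, so relaxing the Boolean constraints again gives a semidefinite program and a lower bound.

## V. Examples

Three examples explain why Theorem 3 is worded differently from [12, Theorem 4]. Each has $Q=0$ and one selected sensor, with $C_1=R_1=H_1=I$ and $\lambda_1=7/8$. Thus

$$g(X)=A\big[X-\tfrac78X(X+I)^{-1}X\big]A'.$$

First take $A=1/2$. Then (C1) holds with $K=0$, and (C2) holds. Since $g(X)\le X/4$, the only solution is $0$. So the two conditions need not give a positive definite solution.

Next take

$$A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad\Pi=\operatorname{diag}\{0,3/2\}.$$

The gain $K=A$ has $\mathcal L_K(I)=\frac47I$, and the eigenvalues of $A$ are $\pm2$, so both conditions hold. Here $\overline V=6I$, but $V_k$ alternates between $\operatorname{diag}\{6,0\}$ and $\operatorname{diag}\{0,6\}$. So the conditions need not give convergence from a singular $\Pi$.

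Finally take $A=1$. Then $V_k$ decreases to $0$ although (C2) fails. Necessity in [12, Theorem 4] must therefore be understood as a statement about the unique positive definite solution, as in Theorem 3, part 1.

## VI. Conclusion

For positive definite process noise covariance, both reformulations of [12] follow from a completed square, a Schur complement, and a comparison of fixed points. The same comparison settles the stability criterion for semidefinite covariance, with the corrections shown to be necessary in Section V. As in [12], the cost for lossy channels is an upper bound on the mean error, and nothing is claimed about the quality of a rounded solution of the relaxation.

## Appendix

All proofs rest on the next two lemmas.

**Lemma 1 (Completion of Squares):** Let $X\ge0$, $D>0$, $T=GXG'+D$, and $K_\circ=BXG'T^{-1}$. For every $K$,

$$(B-KG)X(B-KG)'+KDK'=BXB'-K_\circ TK_\circ'+(K-K_\circ)T(K-K_\circ)'.$$

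In particular, the left side is least at $K=K_\circ$.

*Proof:* Both sides equal $BXB'-KGXB'-BXG'K'+KTK'$. ■

Define the affine, order-preserving maps

$$\psi_K(X)=\mathcal L_K(X)+Q+\sum_{i\in\mathcal S}\lambda_i^{-1}K_iK_i',\qquad \phi_K(X)=(I-KH_s)h(X)(I-KH_s)'+KK'.$$

Apply Lemma 1 with $G=H_s$, first with $B=A$ and $T=M(X)$, and then to $h(X)$ with $B=I$ and $D=I$. For $X\ge0$ this gives

$$g(X)=\min_K\psi_K(X)=\psi_{K(X)}(X),\qquad \hat g(X)=\min_K\phi_K(X).\tag{10}$$

Hence the continuous maps $g$ and $\hat g$ preserve order. Also $Q\le g(X)\le h(X)$, and $g(tX)\ge tg(X)$ for $0\le t\le1$.

**Lemma 2 (Comparison):** Let $K$ be any gain.

1) If $\Delta\ge0$ and $\Delta\ge\psi_K(\Delta)$, then $\ker\Delta$ is $A'$-invariant, and $Q$ and $K'$ vanish on it. In particular, all eigenvalues of $A'$ on $\ker\Delta$ are uncontrollable.
2) Assume (C2). Let $X=\psi_K(X)\ge0$, and let $W$ be symmetric with $W\le\psi_K(W)$. If $W\le sX$ for some $s>0$, then $W\le X$.

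*Proof:* 1) For $v\in\ker\Delta$, the number $v'\psi_K(\Delta)v\le0$ is a sum of nonnegative terms, so each term vanishes. This gives $Qv=0$, $K'v=0$, and $\Delta A'v=\Delta(A-KH_s)'v=0$.

2) Take the least $s\ge1$ with $W\le sX$, and suppose that $s>1$. Since $\psi_K$ is affine, the matrix $\Delta=(sX-W)/(s-1)\ge0$ satisfies

$$\psi_K(\Delta)=\frac{s\psi_K(X)-\psi_K(W)}{s-1}\le\Delta.$$

So 1) applies to $\mathcal N=\ker\Delta$. For $v\in\mathcal N$ we obtain

$$v'Xv=v'\psi_K(X)v=(A'v)'X(A'v).$$

Thus $A'$ induces an isometry of $\mathcal N/(\mathcal N\cap\ker X)$, normed by $\sqrt{v'Xv}$. Any eigenvalue of this isometry would be an eigenvalue of $A'|_{\mathcal N}$ of modulus one, which (C2) excludes. The quotient is therefore zero, that is, $\ker\Delta\subseteq\ker X$. Then $\Delta\ge\varepsilon X$ for some $\varepsilon\in(0,1)$, so $W\le(s-\varepsilon(s-1))X$. This contradicts the choice of $s$. ■

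By (10), every solution $W$ satisfies $W\le\psi_K(W)$ for all $K$. Taking $K=K(X)$ in Lemma 2 shows that, under (C2),

$$X,\ W\text{ solutions},\quad X\le W\le sX\quad\Longrightarrow\quad X=W.\tag{11}$$

### A. Proof of Theorem 2

Fix a gain $K$ and put $\tilde K_i=(\tau_k^i/\lambda_i)K_i$. The blocks of $\tilde K$ that belong to lost packets vanish. So Lemma 1, with $B=A$, $G=G_k$, and $D=I$, gives

$$P_{k+1}\le(A-\tilde KH_s)P_k(A-\tilde KH_s)'+\tilde K\tilde K'+Q.$$

The factors $\tau_k^i/\lambda_i$ have mean $1$, variance $\mu_i$, and second moment $1/\lambda_i$. They are independent of one another and of $P_k$. Taking expectations gives $\boldsymbol EP_{k+1}\le\psi_K(\boldsymbol EP_k)$. If $\boldsymbol EP_k\le V_k$, the choice $K=K(V_k)$ yields $\boldsymbol EP_{k+1}\le V_{k+1}$, and the theorem follows by induction. ■

### B. Proof of Theorem 3

*Part 1, condition (C2).* Let $X$ be a solution, and suppose that $A'v=zv$ and $Qv=0$, with $|z|=1$ and $v\ne0$. Since $v^*h(X)v=v^*Xv$, the subtracted term in (7) vanishes on $v$, so

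$$H_sXA'v=0.\tag{12}$$

Hence $w=Xv$ satisfies $H_sw=0$ and $w=g(X)v=zAw$. The matrix $W=\operatorname{Re}(ww^*)\ge0$ then has $H_sW=0$ and $AWA'=W$, and (7) gives $g(X+W)=X+W$. If $X>0$, then $W\neq0$, so $X+W$ is a second positive definite solution. Uniqueness therefore implies (C2).

*Part 1, condition (C1).* Assume (C2), let $X>0$ be a solution, and put $K=K(X)$. If $W\le\mathcal L_K(W)$, Lemma 2 gives $tW\le X$ for every $t>0$, so $W\le0$. Applied to $\pm W$, this shows that $\mathrm{id}-\mathcal L_K$ is injective on symmetric matrices. So some $P$ satisfies $P-\mathcal L_K(P)=I$. Taking $W=-P$ gives $P\ge0$. Then $P=I+\mathcal L_K(P)>0$, and $K$ is stabilizing.

*Part 2.* Fix $V>0$, and take $K$ and $P$ from (C1). A large multiple $X_0$ of $P$ satisfies $X_0\ge V$ and $X_0>\psi_K(X_0)\ge g(X_0)$. Put $X_{k+1}=\frac12(X_k+g(X_k))$. By induction,

$$X_k>X_{k+1}>g(X_k)\ge g(X_{k+1})\ge0.\tag{13}$$

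So $X_k$ decreases to a solution $\overline V$. Choose $t\in(0,1]$ with $t\overline V\le V$. Then

$$g^k(t\overline V)\le g^k(V)\le X_k.$$

Since $t\overline V\le g(t\overline V)\le\overline V$, the left side increases to a solution between $t\overline V$ and $\overline V$. By (11), that solution is $\overline V$. Hence $g^k(V)\to\overline V$.

Any two choices of $V$ can share one $X_0$, so the limit does not depend on $V$. In particular, any positive definite solution equals $\overline V$. Finally, Theorem 2 gives $\boldsymbol EP_k\le g^{k-1}(V_1+I)\to\overline V$.

*Part 3.* Put $\overline K=K(\overline V)$ and $F=A-\overline KH_s$. By (10) and (13), the matrices $F_k=A-K(X_k)H_s$ satisfy $X_k>F_kX_kF_k'$ with $X_k>0$. Thus $\rho(F_k)<1$, and in the limit $\rho(F)\le1$. By Lemma 2, $\ker\overline V$ is $A'$-invariant and $A'=F'$ on it. Together with (C2), this shows that

$$\text{all eigenvalues of }A'\text{ on }\ker\overline V\text{ are uncontrollable and of modulus less than one.}\tag{14}$$

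If there is no such eigenvalue, then $\overline V>0$. Conversely, if $A'v=zv$ and $Qv=0$ with $|z|<1$, then $v^*\overline Vv\le v^*h(\overline V)v=|z|^2v^*\overline Vv$, so $\overline Vv=0$.

*Part 4.* If $\Pi>0$, apply part 2 to the bounds $g(\Pi)\le V_1\le V_1+I$.

Now suppose that all uncontrollable eigenvalues have modulus less than one. The sequence $g^k(0)$ increases to a solution $X\le\overline V$. For $v\in\ker X$, Lemma 2 and $\overline V\le h(\overline V)$ give

$$v'\overline Vv\le v'A^j\overline V(A')^jv\to0\qquad(j\to\infty).$$

Thus $\ker X\subseteq\ker\overline V$, and (11) gives $X=\overline V$. For any $V\ge0$, conclude from $g^k(0)\le g^k(V)\le g^k(V+I)$. ■

### C. Proof of Theorems 1 and 4

*Part 1.* Put $Y=X^{-1}$. A zero diagonal entry of a positive semidefinite matrix has a zero row and column. So either LMI forces $Z_i=0$ for $i\notin\mathcal S$. The matrices $Z$ with this property correspond bijectively to gains, through $Z_i=YK_i$ for $i\in\mathcal S$.

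For such a $Z$, delete the zero rows and columns belonging to the unselected blocks of $\Gamma$. The lower right block is now positive definite, so the LMI holds exactly when its Schur complement is positive semidefinite. For $\Theta$, this complement is

$$Y-Y\Big[(A-KH_s)X(A-KH_s)'+Q+\sum_{i\in\mathcal S}\big(\lambda_i^{-1}K_iK_i'+\mu_iK_iH_iXH_i'K_i'\big)\Big]Y=Y\big[X-\psi_K(X)\big]Y.$$

For $\Psi$, it is

$$Y-Y\big[(I-KH_s)(AXA'+Q)(I-KH_s)'+KK'\big]Y=Y\big[X-\phi_K(X)\big]Y.$$

By (10), a suitable $K$ exists exactly when $X\ge g(X)$, respectively $X\ge\hat g(X)$.

*Part 2.* Let $f$ denote $g$ or $\hat g$. We claim that, if $P\ge f(P)$ for some $P>0$, then the sequences $f^k(V)$, $V\ge0$, have a common limit $X_\infty$.

For $f=g$, we have $P\ge\mathcal L_{K(P)}(P)+Q$, so (C1) holds. Since $Q>0$, there are no uncontrollable eigenvalues, and Theorem 3 applies. For $f=\hat g$, all $\lambda_i$ equal $1$. With $u=u(\,\cdot\,;H_s)$ we then have $g=h\circ u$ and $\hat g=u\circ h$. Hence $h(P)\ge g(h(P))$, and the first case gives $\hat g^{k+1}(V)=u(g^k(h(V)))\to u(\overline V)$. This proves the claim.

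The first LMI in Problems 2 and 3 says that $Y>0$ and $X\ge Y^{-1}$. By part 1, the second can then be satisfied exactly when $Y^{-1}\ge f(Y^{-1})$. So feasibility implies convergence, and every feasible point satisfies

$$X\ge Y^{-1}\ge f^k(Y^{-1})\to X_\infty.$$

Conversely, if the recursion converges, its limit is a fixed point of $f$, and it is positive definite because $Q>0$. By the claim it equals $X_\infty$. Then $X=Y^{-1}=X_\infty$ is feasible and attains the minimum. ■

### D. Proof of Corollary 1

1) In view of Theorem 3, it remains to show that convergence of $V_k$ implies (C1). The limit is a solution, and it is positive definite by Lemma 2, part 1. The second paragraph of Appendix B now gives (C1).

2) Let $X$ be a solution with $K=K(X)$ stabilizing, so that (C1) holds. If a vector $v$ violated (C2), then (12) would give $K'v=0$. Then $v^*\mathcal L_K(P)v=v^*Pv$ for every $P$, a contradiction.

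Conversely, assume (C1) and (C2), and keep the notation of Appendix B. Let $W=\mathcal L_{\overline K}(W)$ be symmetric. For $v\in\ker\overline V$, Lemma 2 gives

$$Wv=FWA'v=\dots=F^jW(A')^jv.$$

The right side tends to zero, by $\rho(F)\le1$ and (14). Thus $\ker\overline V\subseteq\ker W$. Lemma 2 then gives $tW\le\overline V$ for all real $t$, so $W=0$. Hence $\mathrm{id}-\mathcal L_{\overline K}$ is invertible.

By (13), $\mathcal L_{K(X_k)}(X_k)\le\alpha_kX_k$ for some $\alpha_k\in(0,1)$. Since $X_k>0$, the Neumann series of $\mathcal L_{K(X_k)}$ converges. By continuity of inversion,

$$P:=(\mathrm{id}-\mathcal L_{\overline K})^{-1}(I)=\lim_{k\to\infty}\sum_{j\ge0}\mathcal L_{K(X_k)}^j(I)\ge I.$$

Therefore $\overline K$ is stabilizing. ■
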